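# FIVE RATES FOR VERIFYING A SUBOPTIMAL DETERMINISTIC POLICY IN AVERAGE-REWARD MDPS WITH KNOWN REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that barely meets its tolerance can be expensive to accept. We determine how expensive it is for the best possible verifier. Fix a finite average-reward Markov decision process with known rewards, at least two actions per state, and transitions of unknown probability and support. Fix also a suboptimal deterministic incumbent. As the margin $m$ above the threshold of verifiable tolerances shrinks, the optimal number of generative samples has one of exactly five orders: $m^{-2}$, $m^{-1}$, $m^{-2/3}$, $m^{-1/2}$, or bounded. Full support, unique optimality, and communication are not assumed. The two-flow certificate of Anonymous (2026), evaluated on probability boxes, attains the optimal order except in one case. There, comparing both policies in a shared model lowers the cost from $m^{-2}$ to $m^{-1}$, and no verifier does better. On a fixed model, cancellation therefore saves at most a square root. Examples mark the boundaries. Known supports allow infinitely many rates, and an optimal incumbent allows a sixth. The square-root bound fails for randomized incumbents and is not uniform across models.

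## 1 INTRODUCTION

A patrol robot follows a route slightly worse than the best one. Its operator will keep the route if simulations show that the long-run loss is tolerable. As the tolerance approaches the actual loss, the simulations must exclude ever smaller errors in the dynamics. We ask how quickly their number must grow.

Anonymous (2026), which we call the DCR paper, certifies an incumbent with two stationary-flow programs. One bounds the optimal gain from above, and the other bounds the incumbent's gain from below. With full support and a unique optimal policy, its sampler stops after order $m^{-2}\log(1/m)$ observations. That paper leaves structural zeros and ties open. It also shows, for known dynamics, that the separate certificate can exceed shared-model regret by an unbounded factor, and leaves the case of unknown dynamics open (its Appendices G.9, I, and T).

Both issues suggest that many rates should be possible. A chain of rare transitions could hide a better behavior at any depth, and errors common to two policies could cancel to any order. We show that both effects stop early. An unobserved transition can lead directly to any state, which limits the depth. It can also repeat or skip a step shared by the two policies, which limits the cancellation.

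**Contributions.** Our classification concerns a fixed model, known rewards, unknown supports, at least two actions per state, and a deterministic incumbent with a positive gap. First, we prove matching lower and upper bounds on every such instance and show that exactly five rates occur. The lower bounds allow adaptive sampling, unlimited computation, and a verifier designed for the true model. Second, we characterize the one case in which separate gain bounds have the wrong rate, and show that their cost is then quadratic in the optimal cost. Third, four examples delimit these conclusions.

Reducing a testing problem to a local modulus is a classical method (Donoho & Liu, 1991). Our contribution is to determine which moduli this verification problem can have.

## 2 Problem and data

There are $S$ states and $A\ge2$ actions at each state. A row $i=(s,a)$ has state $s(i)=s$ and known reward $r_i\in[0,1]$, and $d=SA$. The true kernel is $P$, while $Q$ denotes an arbitrary kernel. The incumbent $\pi$ is stationary and deterministic. We write $e_s$ for the point mass at $s$.

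A *flow* of $Q$ is a probability vector $u$ on rows with $\sum_a u_{sa}=\sum_i u_iQ_{is}$ for all $s$. The extreme flows are the stationary occupancies of recurrent classes of deterministic policies. Let $U(Q)$ be the maximum of $r^\top u$ over flows, and let $L(Q)$ be its minimum over flows that use only rows of $\pi$. In terms of gains (Puterman, 1994),
$$U(Q)=\max_s g^\star_Q(s),\qquad L(Q)=\min_s g^\pi_Q(s).$$
The *loss* $\max_s[g^\star_Q(s)-g^\pi_Q(s)]$ is at most the *gap* $G(Q)=U(Q)-L(Q)$, with equality in communicating models. On a box of kernels, the two linear programs of the DCR paper return $\sup U$ and $\inf L$ (its Proposition B.2).

**Verifiers.** A verifier adaptively requests independent successors of rows and accepts at a stopping time $\tau\le\infty$. Let $0<\delta\le1/8$. The verifier is *sound* at tolerance $\varepsilon$ if $\mathbb P_Q(\tau<\infty)\le\delta$ whenever the loss in $Q$ exceeds $\varepsilon$.

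A *separate* verifier also reports, on acceptance, numbers $\overline U,\underline L$ with $\overline U-\underline L\le\varepsilon$. For every $Q$, its probability of reporting $\overline U<U(Q)$ or $\underline L>L(Q)$ must be at most $\delta$. This class includes flow and common-potential certificates with any valid confidence sets and any allocation.

**Proposition 2.1 (The verification threshold).** *If $G(Q)>\varepsilon$, every sound verifier has $\mathbb P_Q(\tau<\infty)\le\delta$.*

Thus a gap that exceeds the true loss in a noncommunicating model obstructs every method. We accordingly put
$$\Delta=G(P),\qquad \varepsilon=\Delta+m.$$
Every suboptimal incumbent has $\Delta>0$. Let $N(m)$ be the least $n$ for which some sound verifier has $\mathbb P_P(\tau\le n)\ge1-\delta$. Define $N_{\rm sep}(m)$ in the same way for separate verifiers.

Constants in $O(\cdot)$, $\gtrsim$, and $\asymp$, and the meaning of "small," may depend on $(P,r,\pi)$. They do not depend on $\delta$.

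## 3 The cost of a shrinking margin

**Theorem 3.1 (Five verification rates).** *In the setting of Section 2, suppose $\Delta>0$. There are $k,k_{\rm sep}\in\{1,2,3,4,\infty\}$ such that, for small $m>0$,*
$$N(m)\asymp m^{-2/k}\log(1/\delta),\qquad N_{\rm sep}(m)\asymp m^{-2/k_{\rm sep}}\log(1/\delta).\tag{1}$$
*An infinite index means the upper bound $O(\log(1/\delta))$. The pairs that occur are exactly those in Table 1, and each occurs in a communicating model.*

Table 1: All possible costs, omitting the factor $\log(1/\delta)$.

| $(k_{\rm sep},k)$ | Best separate verifier | Best verifier |
|---|---|---|
| $(1,1)$ | $m^{-2}$ | $m^{-2}$ |
| $(1,2)$ | $m^{-2}$ | $m^{-1}$ |
| $(2,2)$ | $m^{-1}$ | $m^{-1}$ |
| $(3,3)$ | $m^{-2/3}$ | $m^{-2/3}$ |
| $(4,4)$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $(\infty,\infty)$ | bounded | bounded |

**From samples to perturbations.** About $t^{-2}$ samples per row locate the kernel within the box
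$$B(t)=\{Q:\ |\sqrt{Q_{ij}}-\sqrt{P_{ij}}|\le t\text{ for all }i,j\}.$$
Define
$$\omega(t)=\sup_{B(t)}G-\Delta,\qquad \omega^+(t)=\sup_{B(t)}U-U(P),\qquad \omega^-(t)=L(P)-\inf_{B(t)}L .$$
Such a function has *order* $k$ if it is $\asymp t^k$ for small $t$, and order $\infty$ if it vanishes for small $t$.

**Proposition 3.2 (Orders determine costs).** *Let $\Delta\ge0$. If $\omega$ has order $k$, the first relation in (1) holds. If $\omega^++\omega^-$ has order $k_{\rm sep}$, the second holds and is attained by the two flow programs on boxes. Both upper bounds use uniform sampling. Without knowledge of $P$ or $m$, they hold with $\log(1/\delta)$ replaced by $\log(1/\delta)+\log\log(1/m)$.*

Sections 4 and 5 determine these orders, and Section 6 realizes all six pairs. Together with Proposition 3.2, they prove Theorem 3.1.

## 4 The five orders of a flow program

We treat both programs together. For the upper program, let $J$ contain all rows and put $c_i=r_i-U(P)$. For the lower program, let $J$ contain the rows of $\pi$ and put $c_i=L(P)-r_i$. Each maximizes $c^\top u$ over flows on $J$ and has value zero at $P$.

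A potential $f\in\mathbb R^S$ has slack $a_i(f)=f_{s(i)}-P_if-c_i$. It is *flat* on row $i$ if it is constant on the support of $P_i$.

We use strict complementarity (Goldman & Tucker, 1956). A feasible linear program with finite value has an optimal primal–dual pair in which a nonnegative variable is positive exactly when its dual constraint is tight. This gives an optimal flow $u^\circ$ and a potential $h$ with $a(h)\ge0$ and
$$I_0:=\operatorname{supp}u^\circ=\{i\in J:a_i(h)=0\}.$$
Every optimal flow is supported on $I_0$. Let $S_0$ be the set of states of these rows. It contains all their successors.

**Excursions.** For $v\in\mathbb R_+^J$, write $\operatorname{div}v(s)=\sum_av_{sa}-\sum_iv_iP_{is}$. Call $v$ an *excursion* if $\operatorname{div}v\ge0$ outside $S_0$. It may start anywhere but can end only in $S_0$. Its *excess* is $c^\top v$.

Suppose no excursion has positive excess. Strict complementarity for the program that maximizes excess gives a zero-excess excursion $v^\circ$ and a potential $x$ with
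$$x\le0,\qquad x|_{S_0}=0,\qquad a(x)\ge0,\qquad I_1:=\operatorname{supp}v^\circ=\{i\in J:a_i(x)=0\}.\tag{2}$$
Complementary slackness also gives $x_s=0$ wherever $\operatorname{div}v^\circ(s)>0$.

**Theorem 4.1 (Sensitivity of one program).** *The order of $\omega^+$ or $\omega^-$ is given by the first applicable case for its program.*

- *Order 1: $h$ is not flat on some row of $I_0$.*
- *Order 2: some excursion has positive excess.*
- *Order 3: $x$ is not flat on some row of $I_1$.*
- *Order 4: some row of $I_1$ has $c_i>0$.*
- *Order $\infty$: otherwise.*

*Proof idea.* An existing transition can move by order $t$, whereas a new one can have probability only of order $t^2$. New transitions can launch an excursion at rate $t^2$. If the excursion only breaks even, a second perturbation of size $t$ or $t^2$ can make it profitable. This gives $t^3$ or $t^4$. The two potentials supply matching upper bounds and exclude any later order. Appendix B contains the proof. □

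## 5 What a shared model can save

Use superscripts $\pm$ for the objects of the two programs, and let $k^\pm$ be their orders. Then $k_{\rm sep}=\min\{k^+,k^-\}$. Say that *fluctuations cancel* if
$$u_ih^++w_ih^-\ \text{ is flat on row } i\tag{3}$$
for every row $i$, every optimal upper flow $u$, and every optimal lower flow $w$. This condition and those of Theorem 4.1 can be checked by linear programming.

**Theorem 5.1 (Cancellation stops at order two).** *Suppose $\Delta>0$. If $k_{\rm sep}=1$ and fluctuations cancel, then $\omega$ has order $2$. In every other case, $\omega$ has order $k_{\rm sep}$.*

*Key argument.* Cancellation requires the two flows to share a row. Since the flows differ, they must merge at some shared row. A new transition can make that row repeat, or can let one of its predecessors skip it. By flow conservation, a positive combination of the resulting changes in the gap is zero. At a merge the changes cannot all vanish, so one of them is positive. Appendix C gives the details. □

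**Corollary 5.2 (Room for improving the DCR certificate).** *Suppose $\Delta>0$ and fix $\delta$.*

*(a) If $P$ has full support, then $k=k_{\rm sep}\in\{1,\infty\}$.*

*(b) Under uniform sampling, with probability at least $1-\delta$, the DCR paper's $\ell_1$ certificate falls to $\Delta+m$ within $\widetilde O(1+N(m)^2)$ observations.*

By (a), the exponent in that paper's Theorem 4.2 is optimal for suboptimal incumbents. By (b), outside its regular class any other method can reduce the cost at most to its square root, up to logarithms. The pair $(1,2)$ attains this saving.

## 6 Examples and boundaries

The examples use real rewards. An affine change puts them in $[0,1]$ and only rescales the margin. Every state has two actions. An action that we do not describe is a *padding* action, with reward $-10$ and a uniform successor. All the resulting models communicate. Calculations are in Appendix D.

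**Four rates on three states.** State $0$ has a self-loop with reward $0$. State $1$ earns $\beta\in[0,2]$ and moves to state $2$ with probability $p\in(0,1]$, and otherwise to $0$. State $2$ earns $-1$ and moves to $0$. The incumbent always takes the padding action. Then
$$k=k_{\rm sep}=\begin{cases}2,&\beta>p,\\ 3,&\beta=p<1,\\ 4,&\beta=p=1,\\ \infty,&\beta<p.\end{cases}$$
The fractional rates appear where a detour changes from unprofitable to profitable.

**Two tracks.** Fix $n\ge1$. The states are $0$ and $(l,\pm)$ for $1\le l\le n+1$. At $0$, the incumbent earns $0$ and enters $(1,-)$, while the other action earns $1/2$ and enters $(1,+)$. At $(l,\pm)$ with $l\le n$, the incumbent earns $0$ and moves to $(l+1,+)$ or $(l+1,-)$ with equal probability. At $(n+1,+)$ and $(n+1,-)$ it earns $1$ and $0$, respectively, and returns to $0$. The pair $(k_{\rm sep},k)$ is $(1,1)$ for $n=1$ and $(1,2)$ for $n\ge2$.

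**Proposition 6.1 (Boundaries of the classification).**

*(a) If the verifier is told the transition supports, the two-track model has $N(m)\asymp m^{-2/n}\log(1/\delta)$.*

*(b) A three-state model with an optimal deterministic incumbent has $N(m)\asymp m^{-1/3}\log(1/\delta)$.*

*(c) A two-state model with a randomized incumbent and $\Delta>0$ has $N(m)=O(\log(1/\delta))$ and $N_{\rm sep}(m)\gtrsim m^{-2}\log(1/\delta)$.*

*(d) There are instances with deterministic incumbents, $S\to\infty$, and $\Delta,m\to1/2$, for which $N(m)=O(S\log(S/\delta))$ and $N_{\rm sep}(m)\ge2^{\Omega(S)}$, with absolute constants.*

## 7 Related work and implications

Tuynman et al. (2024) give prior-free stopping rules for average-reward identification. Zurek & Chen (2026) obtain sharp minimax rates under nonadaptive generative sampling. Those rates describe worst cases over classes of models. Boone & Tuynman (2025) characterize the communicating models in which exact identification can stop. Their lower bound adds small transitions to a model, as does our Proposition 2.1.

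Instance-specific testing has mainly been studied as $\delta\downarrow0$. Ariu et al. (2025) treat policy testing in discounted models. Wang (2026) treats certified improvement from logged episodes and derives an inverse-square law in the advantage when the relevant variance stays positive. Our smaller exponents describe average-reward instances whose first-order variance vanishes.

The rates $m^{-2}$ and $m^{-1}$ mirror the two terms of Bernstein bounds, familiar from variance-aware identification (Zanette et al., 2019). Filippi et al. (2010) explain the drawbacks of $\ell_1$ balls near the boundary of the simplex. To our knowledge, the two fractional rates, the completeness of the list, and the limit on cancellation are new.

Shared-model regret appears in Regan & Boutilier (2009), and Engelen et al. (2026) prove hardness results for robust regret under rectangular uncertainty. Table 1 shows that two linear programs already give the optimal exponent in five of the six cases.

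## 8 Conclusion

With known rewards, unknown supports, and at least two actions per state, a fixed deterministic incumbent with a positive gap has one of five verification rates. Separate gain bounds miss the optimal rate in one case, where their cost is quadratic. We do not classify the case $\Delta=0$, randomized incumbents, or noisy rewards. In the exceptional case our optimal verifier maximizes the gap over a box, and we make no claim about its running time.

## REFERENCES

Anonymous. Decision-certified residual sampling for average-reward policy verification. Under review at ICLR 2027, 2026.

K. Ariu, P.-A. Wang, A. Proutiere, and K. Abe. Policy testing in Markov decision processes. arXiv:2505.15342, 2025.

V. Boone and A. Tuynman. Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476, 2025.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

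K. Engelen, S. Junges, G. A. Pérez, and M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

S. Filippi, O. Cappé, and A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. In *Allerton*, 2010.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

K. Regan and C. Boutilier. Regret-based reward elicitation for Markov decision processes. In *UAI*, 2009.

A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. In *NeurIPS*, 2024.

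R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history-dependent logs. arXiv:2610.24345, 2026.

A. Zanette, M. J. Kochenderfer, and E. Brunskill. Almost horizon-free structure-aware best policy identification with a generative model. In *NeurIPS*, 2019.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A From local geometry to sample counts

### A.1 Proof of the verification threshold

Choose a deterministic policy $\psi$ with a recurrent class $K$ of gain $U(Q)$, and fix $z\in K$. Form $Q^\eta$ by replacing each row not used by $\pi$ with $(1-\eta)Q_i+\eta e_z$.

The gains of $\pi$ do not change. The class $K$ stays closed and irreducible under $\psi$, so its gain tends to $U(Q)$ as $\eta\downarrow0$. Every state has an action not used by $\pi$, and taking these actions outside $K$ reaches $K$ almost surely. Hence the loss in $Q^\eta$ is at least $G(Q)-o(1)$, which exceeds $\varepsilon$ for small $\eta$.

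The probability of $\{\tau\le n\}$ is a polynomial in the kernel. It is at most $\delta$ at these $Q^\eta$, and therefore also at $Q$. Let $n\to\infty$. □

### A.2 Proof of Proposition 3.2

**Step 1: Compare two nearby kernels.** The first $n$ requests can be answered from a table of $n$ independent samples per row. Let $Q\in B(t)$ with $St^2\le1$. Each row has affinity
$$\sum_j\sqrt{P_{ij}Q_{ij}}\ge1-St^2/2\ge e^{-St^2}.$$
The two laws of the table and the verifier's random seed thus have affinity at least $e^{-ndSt^2}$. Suppose an event $E$ determined by them has $\mathbb P_P(E)\ge1-2\delta$ and $\mathbb P_Q(E)\le\delta$. Cauchy–Schwarz on $E$ and its complement bounds the affinity by $\sqrt\delta+\sqrt{2\delta}\le\sqrt{6\delta}$. Therefore
$$n\ge\frac{\log(1/(6\delta))}{2dSt^2}.\tag{4}$$

**Step 2: Obtain the lower bounds.** If $k<\infty$, some $t\asymp m^{1/k}$ has $\omega(t)>m$. Choose $Q\in B(t)$ with $G(Q)>\varepsilon$. By Proposition 2.1, (4) applies to $E=\{\tau\le n\}$.

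For separate verifiers, suppose $\omega^+$ has the finite order $k_{\rm sep}$. Choose $t\asymp m^{1/k_{\rm sep}}$ and $Q\in B(t)$ with $U(Q)>U(P)+m$. A correct report under $P$ has $\overline U\le L(P)+\varepsilon=U(P)+m$, and such a report is incorrect under $Q$. Apply (4) to $E=\{\tau\le n,\ \overline U\le U(P)+m\}$. The case of $\omega^-$ is symmetric.

**Step 3: Construct the verifiers.** A binomial frequency satisfies $\mathbb P(\operatorname{kl}(\widehat p,p)>y)\le2e^{-ny}$, and $(\sqrt{\widehat p}-\sqrt p)^2\le\operatorname{kl}(\widehat p,p)$. Draw $n$ samples per row and put $t_n^2=\log(2dS/\delta)/n$. Let $\widehat B$ be the box of radius $t_n$ around the empirical kernel. In every model, it contains the sampling kernel with probability at least $1-\delta$.

Accepting when $\sup_{\widehat B}G\le\varepsilon$ is therefore sound. Accepting when $\sup_{\widehat B}U-\inf_{\widehat B}L\le\varepsilon$ gives a separate verifier. If $P\in\widehat B$, then $\widehat B\subseteq B(2t_n)$. The two tests then pass once $\omega(2t_n)\le m$ and $(\omega^++\omega^-)(2t_n)\le m$, respectively. This proves the upper bounds.

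To avoid choosing $n$ in advance, test at $n=2^j$ with error level $\delta/((j+1)(j+2))$, for $j\ge0$. These levels sum to $\delta$ and add the stated iterated logarithm. □

## B Sensitivity of one flow program

### B.1 One identity and three perturbations

For any flow $u$ of $Q$ on $J$, conservation gives $\sum_iu_i(Q_if-f_{s(i)})=0$. Hence
$$c^\top u=\sum_iu_i\big[(Q_i-P_i)f-a_i(f)\big].\tag{5}$$
If $Q\in B(t)$, then $|Q_{ij}-P_{ij}|\le2t$, and $Q_{ij}\le t^2$ wherever $P_{ij}=0$. Consequently,
$$(Q_i-P_i)f=O(t)\text{ always},\qquad (Q_i-P_i)f=O(t^2)\text{ if $f$ is flat on row $i$}.\tag{6}$$
Conversely, a kernel that moves positive entries by $O(t)$ and zero entries by $O(t^2)$ lies in $B(O(t))$. We use three such perturbations.

**Tilt.** Replace $P_{ij}$ on one row by $P_{ij}[1+t(f_j-P_if)]$. This raises the row's expectation of $f$ by $t\operatorname{Var}_{P_i}(f)$. Whatever the other rows are, each flow $u$ before the tilt yields a flow $u'$ afterward with $u'_l=(1+O(t))u_l$ for all $l$.

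To see this, keep the policy induced by $u$ and the mass of each of its recurrent classes. By the Markov chain tree theorem, each stationary probability in a class is a ratio of sums of products of at most $S-1$ transition probabilities. Every factor changes by $1+O(t)$. This entrywise stability is standard (O'Cinneide, 1993).

**Detour.** Given an excursion $v$, split $\operatorname{div}v=\sigma-\kappa$ into positive and negative parts. They have equal mass, and $\kappa$ is supported on $S_0$. Put $u=u^\circ+t^2v$.

For each $s$ with $\kappa_s>0$, choose $i\in I_0$ with $P_{is}>0$. In that row, move probability $t^2\kappa_s/u_i$ from $s$ to the distribution proportional to $\sigma$. This is feasible for small $t$ because $u_i\ge u_i^\circ>0$. Inflows change by $t^2(\sigma-\kappa)$, so $u$ now satisfies conservation. Only rows of $I_0$ change, by $O(t^2)$, and $c^\top u=t^2c^\top v$.

**Stall.** Replace $P_i$ by $(P_i+t^2e_{s(i)})/(1+t^2)$ and multiply $u_i$ by $1+t^2$. This adds a self-loop of mass $t^2u_i$ and preserves conservation.

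After a detour or stall, the total mass is $1+O(t^2)$. Normalizing therefore changes no order below.

### B.2 Proof of Theorem 4.1

Throughout, $t$ is small.

**Step 1: Order one.** Equations (5) and (6) with $f=h$ give the upper bound $O(t)$. Suppose $h$ is not flat on $i\in I_0$. Tilt this row along $h$. The flow $u'$ obtained from $u^\circ$ is supported on $I_0$, so (5) gives $c^\top u'=u'_i\,t\operatorname{Var}_{P_i}(h)\gtrsim t$.

**Step 2: Order two.** From now on, $h$ is flat on $I_0$. Every other row of $J$ has positive slack. By (5) and (6), there are $C,b>0$ such that every flow on $J$ of every $Q\in B(t)$ satisfies
$$c^\top u\le Ct^2-b\sum_{i\notin I_0}u_i.\tag{7}$$
This gives $O(t^2)$. If an excursion has positive excess, its detour gives the matching lower bound.

**Step 3: Localize the remaining gain.** Now assume that no excursion has positive excess, and use (2). Applying (5) to $u^\circ$, $P$, and $x$ shows that $I_0\subseteq I_1$. Since $x$ vanishes on $S_0$, it follows that
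$$c_i=0\quad\text{for all } i\in I_0.\tag{8}$$
Let $u$ be a flow on $J$ of $Q\in B(t)$ with $c^\top u\ge0$. By (7), its mass outside $I_0$ is $O(t^2)$. Apply (5) with $f=x$. A row of $I_0$ contributes $u_iQ_ix\le0$. A row outside $I_1$ contributes at most zero because its slack is positive. Thus
$$c^\top u\le\sum_{i\in I_1\setminus I_0}u_i(Q_i-P_i)x.\tag{9}$$
By (6), this is $O(t^3)$, and it is $O(t^4)$ when $x$ is flat on $I_1$.

**Step 4: Attain orders three and four.** Apply the detour for $v^\circ$. The resulting flow has value zero and support $I_1$, with mass $\gtrsim t^2$ on each row of $I_1$. The detour moves probability only between states where $x=0$. It therefore changes no row's expectation of $x$.

If $x$ is not flat on some $i\in I_1$, then $i\notin I_0$. Tilt that row along $x$. By (5), the new flow has value $u_i'\,t\operatorname{Var}_{P_i}(x)\gtrsim t^3$.

If instead some $i\in I_1$ has $c_i>0$, then $i\notin I_0$ by (8). Stalling that row adds $t^2u_ic_i\gtrsim t^4$.

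**Step 5: Exclude later orders.** In the remaining case, $x$ is flat and $c\le0$ on $I_1$. Since $c^\top v^\circ=0$, we have $c=0$ on $I_1$. Zero slack and flatness then make $x$ constant along every transition of these rows.

Let $W$ be the set of states that have a row in $I_1$ and satisfy $x<0$. A successor of such a row also has $x<0$, so it lies outside $S_0$. It receives flow from $v^\circ$, so it has a row in $I_1$. Hence $W$ is closed under these rows. If $W$ were nonempty, it would carry a flow of value zero. That flow would be optimal, contradicting $W\cap S_0=\varnothing$.

Thus $P_ix=0$ on $I_1$. Every term of (9) equals $u_iQ_ix\le0$, and the order is $\infty$. □

## C Coupling the two programs

### C.1 Merging flows

The quantity $G(Q)-\Delta$ is the maximum of $(c^+)^\top u+(c^-)^\top w$ over an upper flow $u$ and a lower flow $w$ of the same kernel $Q$. In particular, $0\le\omega\le\omega^++\omega^-$.

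**Lemma C.1 (Stall or skip).** *If $\Delta>0$ and $I_0^+\cap I_0^-\neq\varnothing$, then $\omega(t)\gtrsim t^2$.*

*Proof.* **Step 1: Find a merge.** Choose extreme optimal flows $u,w$ with a common row, and write $z_i=(u_i,w_i)$. Call a row *shared* if both coordinates are positive. Each flow uses one row per state of an irreducible class.

There are a shared row $j$, at a state $s$, and a row $i$ used by exactly one flow, such that $P_{is}>0$. Otherwise every used row leading to the state of a shared row would itself be shared. Irreducibility would then make all rows of both flows shared. This would give $u=w$, contradicting $\Delta>0$.

Put $\phi=(c_j^+,c_j^-)$. Its coordinates sum to $-\Delta$, so $\phi\ne0$. The vectors $z_i,z_j$ are linearly independent. Hence $z_i^\top\phi$ and $z_j^\top\phi$ are not both zero.

**Step 2: Find a favorable sign.** Conservation at $s$ reads
$$(1-P_{js})z_j=\sum_{l\ne j}P_{ls}z_l .$$
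The right side is nonzero, so $P_{js}<1$. We claim that either $z_j^\top\phi>0$, or some $l\ne j$ with $P_{ls}>0$ has $z_l^\top\phi<0$. If neither held, taking inner products with $\phi$ would equate a nonpositive number with a sum of nonnegative terms. All of them would vanish, contradicting Step 1.

**Step 3: Change the time spent at $s$.** In the first case, stall row $j$ and put $\zeta=z_j$. In the second case, let row $l$ skip the visit to $s$:
$$Q_l=P_l+t^2(P_j-e_s),\qquad \zeta=-z_l .$$
This is a probability vector for small $t$.

In either case, both flows satisfy conservation after replacing $z_j$ by $z_j+t^2\zeta$ and leaving the other masses fixed. For the skip, the extra flow $t^2z_lP_j$ from row $l$ replaces the flow lost from row $j$. Inflow and outflow at $s$ both fall by $t^2z_l$. The masses stay nonnegative because $j$ is shared.

After normalization, the two values sum to $t^2\zeta^\top\phi+O(t^4)$, and $\zeta^\top\phi>0$. □

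### C.2 Proof of Theorem 5.1

**Step 1: Decide whether the order is one.** Suppose (3) fails for some $u,w,i$. Tilt row $i$ along $f=u_ih^++w_ih^-$. By (5), the two perturbed flows have total value $t\operatorname{Var}_{P_i}(f)+O(t^2)$. Thus $\omega$ has order one, and so does $\omega^++\omega^-$.

Suppose instead that fluctuations cancel. Take $Q\in B(t)$ with $G(Q)\ge\Delta$, and let $\tilde u,\tilde w$ be its optimal flows. Each value is at most $O(t)$ and their sum is nonnegative, so each is $O(t)$ in absolute value. Both flows violate conservation under $P$ by $O(t)$.

The distance to the solution set of a fixed feasible linear system is at most a constant times the largest constraint violation (Hoffman, 1952). Hence $\tilde u,\tilde w$ are within $O(t)$ of optimal flows $u,w$ of $P$. Equations (3), (5), and (6) give
$$G(Q)-\Delta\le\sum_i(Q_i-P_i)(u_ih^++w_ih^-)+O(t^2)=O(t^2).$$

**Step 2: Treat disjoint optimal flows.** Suppose $I_0^+\cap I_0^-=\varnothing$ and $k_{\rm sep}<\infty$. Apply the lower-bound construction of Appendix B to a program of order $k_{\rm sep}$. We check that the other program keeps a flow of value zero.

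At orders one and two, only rows in the first program's $I_0$ change, so this is immediate. At orders three and four, (8) holds for both programs. Rewards therefore equal $U(P)$ on $I_0^+$ and $L(P)$ on $I_0^-$. Consider the three perturbations in turn.

- The detour leaves the other program's $I_0$ untouched.
- A stalled row has reward above $U(P)$ or below $L(P)$, so it lies in neither set.
- After a tilt, the other program still has a flow supported on its $I_0$. Its value is zero by (8).

Thus $\omega(t)\gtrsim t^{k_{\rm sep}}$.

**Step 3: Combine the cases.** If $k_{\rm sep}\ge3$, then (8) and $\Delta>0$ make $I_0^+$ and $I_0^-$ disjoint. Step 2 and $0\le\omega\le\omega^++\omega^-$ give order $k_{\rm sep}$.

If $k_{\rm sep}\le2$, either Step 2 or Lemma C.1 gives $\omega(t)\gtrsim t^2$. Step 1 then gives order two when fluctuations cancel and order one when they do not. The latter requires $k_{\rm sep}=1$. □

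### C.3 Proof of Corollary 5.2

(a) Under full support, a flat potential is constant. If $h$ is constant, then $c\le0$ on $J$, and no flow of any kernel has positive value. Hence $k^\pm\in\{1,\infty\}$. Extreme optimal flows of the two programs visit every state and differ in their action at some state. Condition (3) at those two rows forces both $h^+$ and $h^-$ to be constant. The exceptional case therefore cannot occur.

(b) On the coverage event, after $n$ samples per row, every plausible row lies within $\ell_1$ distance $\rho=\widetilde O(n^{-1/2})$ of the true one. Repeat the upper bounds of Appendix B with $(Q_i-P_i)f=O(\rho)$. Each program moves by $O(\rho)$, and a flow of nonnegative value has mass $O(\rho)$ outside $I_0$. By (9), a program of order three or four moves by $O(\rho^2)$. One of order $\infty$ does not move for small $\rho$.

The certificate thus needs $\widetilde O(m^{-2})$ observations when $k\le2$, $\widetilde O(m^{-1})$ when $k\in\{3,4\}$, and $O(1)$ when $k=\infty$. Compare these counts with (1). □

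## D Calculations for the examples

### D.1 Four rates on three states

The incumbent's reward is constant, so $\omega^-=0$ and $\omega=\omega^+$. Put $c=r$. The potential $f=(0,\beta-p,-1)$ has zero slack on the three described rows and positive slack on padding rows. Hence $U(P)=0$, and $I_0$ consists of the deterministic self-loop at $0$.

Every excursion has excess $\sum_sf_s\operatorname{div}v(s)-\sum_iv_ia_i(f)$. The excursion that follows the described rows from state $1$ has excess $\beta-p$. This gives order two when $\beta>p$. For $\beta\le p$, no excess is positive.

If $\beta<p$, zero-excess excursions use only $I_0$, so the order is $\infty$. If $\beta=p$, the set $I_1$ consists of the three described rows, which forces $x=(0,0,-1)$. This potential is flat on $I_1$ exactly when $p=1$, and the row at state $1$ has positive reward. The orders are therefore three and four, as stated.

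### D.2 Two tracks and known supports

Without padding, every cycle through $0$ has length $n+2$. Entering $(1,+)$ gives gain $1/(n+2)$ and a bias with values in $[-1,1]$. This bias has positive slack on padding rows and on the incumbent's row at $0$. Both optimal flows $u,w$ are therefore unique, and $\Delta=1/(2n+4)$.

In layers $2,\dots,n$, each of $h^\pm$ takes equal values at the two states. Between $(n+1,+)$ and $(n+1,-)$, the differences of $h^+$ and $h^-$ are $1$ and $-1$. Thus $k_{\rm sep}=1$, and only rows in layer $n$ can violate (3). For $n=1$, each of these rows is used by just one flow, so (3) fails. For $n\ge2$, they have $u_i=w_i$, so (3) holds.

Now restrict to kernels with the true supports. Let $p_l^\pm$ be the probability that the incumbent moves from $(l,\pm)$ to $(l+1,+)$. The positive slacks persist near $P$, and backward induction gives
$$G(Q)-\Delta=\frac1{n+2}\prod_{l=1}^n(p_l^+-p_l^-).$$
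The restricted modulus has order $n$. All these kernels communicate, so loss equals gap and Appendix A.2 applies within this class. This proves Proposition 6.1(a).

### D.3 A sixth rate

The incumbent stays at state $0$ with reward $0$. At states $1$ and $2$, it earns $1$ and moves to $0$. State $1$ also has a *waiting* action, a self-loop with reward $0$. The potential $(0,1,1)$ shows that $\Delta=0$. We prove that $\omega$ has order six.

**Step 1: Construct a perturbation.** Let the self-loop at $0$ move to $1$ with probability $\lambda=t^4/2$. Let waiting move to $2$ with probability $t^2$, and stall the incumbent's row at $2$. The incumbent gains at most $\lambda$. The policy that waits at state $1$ gains
$$\frac{1+t^2}{\lambda^{-1}+t^{-2}+1+t^2}=\lambda\big(1+t^2/2+O(t^4)\big).$$
Hence $\omega(t)\gtrsim t^6$.

**Step 2: Bound every perturbation.** For $Q\in B(t)$, the incumbent has one recurrent class, gain $\gamma$, and a bias $f$ with $f_0=0$ and $f_1,f_2=1+O(t^2)$. Let $\lambda$ now be its probability of leaving $0$. The Poisson equation at $0$ gives $\gamma\ge\lambda/2$.

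The advantage $r_i+Q_if-f_{s(i)}-\gamma$ is zero on incumbent rows and at most $-1$ on padding rows. If waiting moves to states $0$ and $2$ with probabilities $q_0,q_2\le t^2$, its advantage is
$$\alpha=-\gamma-q_0f_1+q_2(f_2-f_1)\le-\lambda/2+Ct^2q_2 .$$
Let an optimal flow of $Q$ put mass $\mu$ on waiting and $\nu$ on padding. Averaging advantages gives $G(Q)\le\mu\alpha-\nu$. We may assume $\alpha>0$, so that $\lambda\le2Ct^4$.

At most $\lambda+\nu$ flow leaves state $0$. Conservation there bounds the mass of the incumbent's row at $2$ by $2(\lambda+\nu)$. Conservation at $2$ then gives $\mu q_2\le2\lambda+3\nu$. For small $t$,
$$G(Q)\le Ct^2(2\lambda+3\nu)-\nu\le4C^2t^6 .$$
Proposition 3.2 now gives Proposition 6.1(b).

### D.4 A randomized incumbent

At state $0$, both actions earn $0$. One moves to state $1$, and the other stays. The incumbent takes the first with probability $1/4$. At state $1$, it earns $1$ and returns to $0$ with probability $1/2$. Here $L$ still denotes the incumbent's smallest gain.

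For a nearby kernel, let $p$ be the first action's probability of moving to $1$, let $q$ be the return probability, and put $y=q/p$. Then $U=1/(1+y)$ and $L\ge1/(1+4y)$. Therefore
$$G(Q)\le\frac{3y}{(1+y)(1+4y)}\le\frac13=\Delta,$$
because $(1+y)(1+4y)-9y=(1-2y)^2$. So $\omega$ vanishes near zero, while changing $q$ shows that $\omega^+$ has order one. The upper bounds and the separate-verifier lower bound in Appendix A.2 do not use determinism of $\pi$. They give Proposition 6.1(c).

### D.5 An exponential separation across models

Use states $0,\dots,n$. At $s<n$, the incumbent earns $0$ and moves to $s+1$ or $0$ with equal probability. Its expected time from $0$ to $n$ is $T_0=2^{n+1}-2$. At $n$, it earns $1$, moves to $0$ with probability $1/T_0$, and otherwise stays. Every other action earns $0$ and has a uniform successor. Then $L(P)=1/2$ and $U(P)\ge1-(n+1)/T_0$.

Put $T=n3^n$ and $\varepsilon=1-T^{-1/2}$, so that $\Delta,m\to1/2$.

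**Step 1: Verify in a shared model.** Suppose all $n$ forward probabilities of the incumbent in $Q$ are at least $1/3$. It then reaches $n$ from every state in expected time at most $T$. If $q$ is its probability of leaving $n$, then $L(Q)\ge1/(1+qT)$. Each such departure is followed by a step with reward zero, so $U(Q)\le1/(1+q)$. Hence
$$G(Q)\le\frac1{1+q}-\frac1{1+qT}\le\frac{\sqrt T-1}{\sqrt T+1}\le\varepsilon .$$
Sample each forward row $O(\log(n/\delta))$ times, and accept if every forward frequency is at least $5/12$. By Hoeffding's inequality, this verifier is sound and accepts $P$ with probability at least $1-\delta$.

**Step 2: Bound separate verifiers.** For large $n$, a correct report under $P$ has $\underline L\ge U(P)-\varepsilon\ge1/(2\sqrt T)$. Raise the departure probability to $q=2\sqrt T/T_0$. The incumbent's gain becomes $1/(1+2\sqrt T)$, so every such report is now incorrect.

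Each observation can be coupled to agree in the two models with probability at least $1-q$. Therefore $qN_{\rm sep}(m)\ge1-3\delta$, and
$$N_{\rm sep}(m)=\Omega\big((2/\sqrt3)^n/\sqrt n\big).$$
This proves Proposition 6.1(d). □
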